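# THE NUMBER OF SECOND DERIVATIVES NEEDED FOR $R$-ORDER $2+p$ IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

### Abstract

The continuation method joining the Chebyshev and super-Halley methods evaluates $F$, $F'$ and $F''$ in every step. It has $R$-order at least $2+p$ when $F''$ is Hölder continuous with exponent $p\in(0,1]$. We determine how many of the evaluations of $F''$ can be saved. We consider all deterministic methods with unlimited memory that alternate one evaluation of $F$ with one of $F'$, at freely chosen points. They also evaluate $F''$, at the same point as $F$, in an adaptively chosen fraction $\theta\in(0,1]$ of the steps. In every infinite-dimensional real Banach space, the best worst-case $R$-order of these methods is an explicit number $\varrho(\theta)$. Under the strict Kantorovich condition, a modified continuation method started by a fixed number of Newton steps attains this order. For $p>\sqrt2-1$, such methods can keep the order $2+p$ if and only if $\theta\ge 1/k(p)$, where

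$$k(p)=2+\Big\lfloor \log_{2+p}\frac{2p}{p^2+2p-1}\Big\rfloor .$$

*Mathematics Subject Classification.* 65J15, 65Y20, 47J25.

*Key words and phrases.* Nonlinear operator equations, continuation method, recurrence relations, $R$-order of convergence, lower bounds.

## 1. Introduction

Consider the equation

$$F(x)=0, \tag{1}$$

where $F:\Omega\subseteq X\to Y$ is twice Fréchet differentiable, $X$ and $Y$ are real Banach spaces, and $\Omega$ is open and convex. Ezquerro, Gutiérrez and Hernández [5] joined the Chebyshev and super-Halley methods for (1) by a family with a parameter $\alpha\in[0,1]$. Prashanth and Gupta [11] proved its semilocal convergence under the condition $\|F''(x)-F''(y)\|\le\omega(\|x-y\|)$ of [6]. They obtained $R$-order at least $2+p$ when $\omega(tu)\le t^p\omega(u)$ for $t\in[0,1]$. They also name the evaluation of $F''$ as the chief drawback of such methods. This raises the question of how often $F''$ must be evaluated to keep their order.

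The reuse of a derivative over several steps goes back to Traub [13] and Shamanskii [12]. King [8] and Werner [14] reached the order $1+\sqrt2$ without $F''$ by evaluating $F'$ at a predicted midpoint. Classical bounds on the order attainable with given information are due to Brent, Winograd and Wolfe [1], Kung and Traub [9] and Woźniakowski [15]. In optimization, Hessians and higher derivatives are reused in [2, 3, 4]. The closest lower bound that we know is that of Zhang, Chen, Liu and Zhang [16], for convex minimization with one Hessian every $m$ steps. It concerns the global, polynomial rate of convergence. We know of no earlier result giving the best $R$-order for (1) in terms of the frequency of second derivatives.

In this paper we find that order in infinite-dimensional spaces, for the deterministic methods described in the abstract and defined in Section 2. Put $\tau=2+p$ and

$$S_0=1,\qquad S_1=\tau,\qquad S_{j+1}=\min\{\tau S_j,\ 2S_j+S_{j-1}+2p\}\quad(j\ge1). \tag{2}$$

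If $F''$ is evaluated on average once in $j$ steps, the best worst-case order is $S_j^{1/j}$. The other frequencies are covered by interpolation. For example, take $p=1/2$, the exponent used in the examples of [11]. Then two out of three second derivatives can be omitted without loss of order, and no larger proportion can.

The main result is the lower bound. Its proof uses a resisting oracle in the sense of Nemirovsky and Yudin [10]. The new ingredients are a recurrence that accounts for every possible position of the point where $F'$ is evaluated, and a sharp estimate of that recurrence over all schedules. The matching method combines the midpoint idea of King and Werner with a frozen second derivative.

Section 2 describes the methods and studies two recurrences. Section 3 contains the convergence theorem, the lower bound and the resulting $R$-order. Examples are given in Section 4 and conclusions in Section 5.

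## 2. Recurrence relations

Fix $x_0\in\Omega$, $p\in(0,1]$ and positive constants $\beta,\eta,M,K,R$ with

$$a_0=M\beta\eta<\frac12,\qquad R>t^*=\frac{1-\sqrt{1-2a_0}}{M\beta},\qquad \mathcal B(x_0,R)\subseteq\Omega .$$

Let $\mathcal F$ be the class of operators satisfying

- **C1.** $\|F'(x_0)^{-1}\|\le\beta$,
- **C2.** $\|F'(x_0)^{-1}F(x_0)\|\le\eta$,
- **C3.** $\|F''(x)\|\le M$ for $x\in\Omega$,
- **C4.** $\|F''(x)-F''(y)\|\le K\|x-y\|^p$ for $x,y\in\Omega$.

On bounded sets, C4 follows from the condition $\omega(tu)\le t^p\omega(u)$ of [11].

By Kantorovich's theorem [7], Newton's method from $x_0$ converges to a zero $x^*\in\overline{\mathcal B}(x_0,t^*)$. Its errors are bounded by a null sequence depending only on $\beta,\eta,M$. The Banach lemma gives $\|F'(x^*)^{-1}\|\le\beta/\sqrt{1-2a_0}$.

A *method* is a deterministic procedure whose step $n=0,1,2,\dots$ has the following form.

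1. It chooses $x_n\in\Omega$, the point $x_0$ being given, and receives $F(x_n)$.
2. It may ask for $F''(x_n)$. The step is called *full* if it does and *reduced* otherwise.
3. It chooses $z_n\in\Omega$ and receives $F'(z_n)$.

Derivatives are received as whole operators. Each choice may depend in any way on the constants and on all earlier answers. We write $\bar n$ for the last full step not later than $n$.

The following method will turn out to be optimal. Let $\alpha\in[0,1]$ and $H=F''(x_{\bar n})$. In a full step take $z_n=x_n$. In a reduced step take

$$z_n=x_n-\tfrac12\big[F'(z_{n-1})+H(x_n-z_{n-1})\big]^{-1}F(x_n). \tag{3}$$

In both cases put

$$\begin{aligned}
&A_n=F'(z_n)+H(x_n-z_n),\qquad u_n=-A_n^{-1}F(x_n),\qquad L_n=-A_n^{-1}Hu_n,\\
&x_{n+1}=x_n+u_n+\tfrac12L_n\big[I+\alpha L_n(I-L_n)^{-1}\big]u_n .
\end{aligned} \tag{4}$$

A full step is exactly a step of the continuation method of [5, 11].

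Let $k=k(p)$ be as in the abstract if $p>\sqrt2-1$, and let $k=\infty$ otherwise. Let $\varphi$ be the piecewise linear function on $[0,\infty)$ that interpolates the values $\varphi(j)=\log S_j$. Define

$$\varrho(\theta)=\exp\big(\theta\,\varphi(1/\theta)\big),\qquad 0<\theta\le1. \tag{5}$$

**LEMMA 1.**

(i) *We have $k\ge2$ and $S_j=\tau^j$ for $j\le k$. For $j\ge k$, $S_{j+1}=2S_j+S_{j-1}+2p<\tau S_j$.*

(ii) *The function $\varphi$ is concave. The function $\varrho$ is continuous and nondecreasing, and $\varrho(\theta)=\tau$ if and only if $\theta\ge1/k$.*

(iii) *We have $S_j\ge2S_{j-1}+p$ for $j\ge1$, $S_j\ge2S_{j-1}+2p$ for $j\ge2$, and $S_j\ge\frac73S_{j-1}+2p$ for $j>k$.*

*Proof.* The inequality $\tau^{j+1}\le2\tau^j+\tau^{j-1}+2p$ is equivalent to $\tau^{j-1}(p^2+2p-1)\le2p$, that is, to $j<k$. It holds for $j=1$. This proves the first two claims of (i).

Suppose that $k<\infty$. Put $U_j=\tau^j$ for $j\le k$ and $U_{j+1}=2U_j+U_{j-1}+2p$ for $j\ge k$. Let $D_j=U_j^2-U_{j-1}U_{j+1}$. Then

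$$D_k=U_{k-1}\big[\tau^{k-1}(p^2+2p-1)-2p\big],\qquad D_{j+1}=2p(U_{j+1}-U_j)-D_j\quad(j\ge k).$$

The bracket lies in $(0,2p(\tau-1)]$, and the differences $U_{j+1}-U_j$ increase strictly. By induction, $0<D_j\le2p(U_j-U_{j-1})$ for $j\ge k$. Hence the ratios $U_{j+1}/U_j$, $j\ge k$, decrease and are less than $\tau$. Thus $U_j=S_j$, which proves (i) and the concavity of $\varphi$. The rest of (ii) follows because $\varphi(0)=0$. Part (iii) follows from (i) and $S_{j-1}\le3S_{j-2}$. $\square$

The lower bound is governed by a second recurrence. Take any set of full steps containing $0$, and let $J_n$ be the number of full steps among $0,\dots,n-1$. Put $s_0=\delta_0=1$. With $s=s_n$, $\delta=\delta_n$ and $\sigma=s_{\bar n}$, let $(s_{n+1},\delta_{n+1})$ be one of

$$\begin{aligned}
&\text{(F)}\quad \big(\tau s,\ \ s+(1+p)\delta\big),\\
&\text{(A)}\quad \big(\min\{\tau s,\,2s+\delta+2p\sigma\},\ \ s\big),\\
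&\text{(B)}\quad \big(\max\{2s+p\sigma,\,\tau\delta\},\ \ s+\delta+p\sigma\big).
\end{aligned}$$

Rule (F) is used in full steps. Either (A) or (B) may be used in each reduced step. We call any such sequence *admissible*. By induction,

$$s_n\le\delta_{n+1}\le s_{n+1},\qquad 2s_n\le s_{n+1}\le\tau s_n. \tag{6}$$

In particular, $\sigma\le\delta\le s$ in a reduced step. For $j\ge1$ define the rectangles

$$P_j=[0,S_j]\times[0,S_{j-1}],\qquad Q_j=[0,\,2S_{j-1}+p]\times\big[0,\,(2S_j+p)/\tau\big].$$

**LEMMA 2.** *Let $(s,\delta)\in P_j\cup Q_j$ and $0\le\sigma\le1$. Then (A) gives a point of $P_{j+1}$ and (B) gives a point of $Q_{j+1}$. If $j\ge2$, then (F) gives a point of $S_jQ_1$.*

*Proof.* We use Lemma 1 throughout. On both rectangles, $s\le S_j$ and $\tau\delta\le2S_j+p$.

*Rule (A).* The bound on the second component is clear. So is the bound on the first if $(s,\delta)\in P_j$ or $j<k$. Let $(s,\delta)\in Q_j$ and $j\ge k$. Then $\tau s\le S_{j+1}$ provided that

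$$(3+2p)S_{j-1}+p^2\le2S_j .$$

This holds for $j=k$, since $S_k=\tau S_{k-1}$. It also holds for $j>k$ and $p\le4/5$, since $S_j\ge\frac73S_{j-1}+2p$. For $j>k$ and $p\ge4/5$, the same estimate gives

$$(6+3p)S_{j-1}+p(5+2p)\le2(1+p)S_j .$$

This is a rearrangement of $2(2S_{j-1}+p)+(2S_j+p)/\tau+2p\le S_{j+1}$. Hence $2s+\delta+2p\sigma\le S_{j+1}$.

*Rule (B).* The first component is at most $2S_j+p$. It remains to prove

$$\tau(s+\delta+p)\le2S_{j+1}+p .$$

On $P_j$, the left side is at most $2\tau S_j=2S_{j+1}$ if $j<k$. If $j\ge k$, it is at most

$$3(S_j+S_{j-1}+p)\le4S_j+2S_{j-1}+5p=2S_{j+1}+p .$$

On $Q_j$, it suffices to have $\tau(S_{j-1}+p)\le S_{j+1}-S_j$. The right side equals $\tau(1+p)S_{j-1}$ if $j<k$, and is at least $3(S_{j-1}+p)$ if $j\ge k$. In both cases the inequality holds.

*Rule (F).* Note that $Q_1=[0,\tau]\times[0,2+p/\tau]$. The first component is at most $\tau S_j$. On $P_j$ the second is at most $2S_j$. On $Q_j$ with $j\ge2$ we have $s\le S_j-p$, so

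$$s+(1+p)\delta\le S_j-p+\frac{1+p}{\tau}(2S_j+p)\le\Big(2+\frac p\tau\Big)S_j .\qquad\square$$

**LEMMA 3.** *Every admissible sequence satisfies $s_n\le2\varrho(J_n/n)^n$ for $n\ge1$.*

*Proof.* Let $0=n_0<n_1<\cdots$ be the full steps. If there are finitely many, end the list with $\infty$. Define

$$m_0=0,\qquad m_{i+1}=\max\{m_i+2,\ n_{i+1}\}.$$

Block $i$ consists of the steps $n$ with $m_i\le n<m_{i+1}$. Call it *clean* if $n_{i+1}=m_{i+1}$. In a clean block all steps after the first are reduced, with $\bar n=n_i\le m_i$. Every other block has length two. Put

$$T_0=2,\qquad T_{m_i+j}=T_{m_i}S_j\quad(0\le j\le m_{i+1}-m_i).$$

We prove by induction over the blocks that $s_n\le T_n$, and that for a clean block

$$(s_{m_i+j},\delta_{m_i+j})\in T_{m_i}(P_j\cup Q_j)\qquad(1\le j\le m_{i+1}-m_i). \tag{7}$$

If the block is not clean, the bound on $s_n$ follows from (6), because $S_1=\tau$ and $S_2=\tau^2$.

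Let the block be clean, and write $T=T_{m_i}$. Then (7) implies the bound on $s_n$. The rules are homogeneous and $s_{n_i}\le T$. So, by Lemma 2, it is enough to show that step $m_i$ leads to a point of $TQ_1$. There are three cases.

- If $i=0$, the point is $(\tau,\tau)\in2Q_1$.
- If $i\ge1$ and $n_i=m_i$, then block $i-1$ is clean and has length at least two. Apply (7) for that block and the last assertion of Lemma 2.
- If $n_i<m_i$, then step $m_i$ is reduced and block $i-1$ has length two. Hence $\sigma\le T_{m_i-1}=T/\tau$ and $\delta\le s\le T$. Both (A) and (B) then give a point of $TQ_1$.

This completes the induction.

Since $m_i\ge n_i$, at most $J_n$ blocks meet $\{0,\dots,n-1\}$. So $\log(T_n/2)$ is a sum of $J_n$ values of $\varphi$ at nonnegative integers whose sum is $n$. By concavity it is at most $J_n\varphi(n/J_n)$. $\square$

## 3. Convergence analysis

We first show that the errors of (3)–(4) follow the recurrence (2). In Lemma 4 and Theorem 1, all constants depend only on $p,\beta,\eta,M,K,R$.

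**LEMMA 4.** *There are $C,\varepsilon_0>0$ with the following property. Let $F\in\mathcal F$ and $\|x_n-x^*\|\le e\le\varepsilon_0$. If step $n$ is reduced, suppose also that*

$$\|z_{n-1}-x^*\|\le d,\qquad\|x_{\bar n}-x^*\|\le r,\qquad e\le d\le r\le\varepsilon_0 .$$

*Then step $n$ of (3)–(4) is well defined, $\|z_n-x^*\|\le e$, and $\|x_{n+1}-x^*\|\le C\Delta$. Here $\Delta=e^\tau$ in a full step and $\Delta=e^\tau+e^2dr^{2p}$ in a reduced step.*

*Proof.* Put $h=x^*-x_n$. We claim that

$$F(x_n)+A_nh+\tfrac12Hh^2=O(\Delta). \tag{8}$$

In a full step this is Taylor's formula. In a reduced step, C4 gives

$$F'(y)=F'(z)+H(y-z)+O(r^p\|y-z\|)\qquad\text{for }y,z\in\overline{\mathcal B}(x^*,r). \tag{9}$$

The operator in brackets in (3) is therefore $F'(x_n)+O(dr^p)$. For small $\varepsilon_0$ it has a uniformly bounded inverse. Since $F(x_n)=-F'(x_n)h+O(e^2)$, the midpoint $y=x_n+h/2$ satisfies

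$$z_n-y=O(e^2+edr^p).$$

In particular $\|z_n-x^*\|\le e$ for small $\varepsilon_0$. The midpoint rule and C4 give $F(x_n)+F'(y)h=O(e^\tau)$. By (9),

$$F'(y)=A_n+\tfrac12Hh+O(r^p\|z_n-y\|).$$

Together these estimates prove (8).

The operator $A_n$ is within $O(e)$ of $F'(x^*)$, so $u_n$ and $L_n$ exist and are $O(e)$. By (8), $h=u_n-\frac12A_n^{-1}Hh^2+O(\Delta)$. Hence $h-u_n=O(e^2)$, and then $h=u_n+\frac12L_nu_n+O(e^3+\Delta)$. The term containing $\alpha$ in (4) is $O(e^3)$, and $e^3\le\Delta$. $\square$

**THEOREM 1.** *There is an integer $N_0$ such that the following holds for every $F\in\mathcal F$ and $\alpha\in[0,1]$. Perform $N_0$ Newton steps, and continue with (3)–(4), using any full steps $N_0=n_0<n_1<\cdots$. Then the iterates are well defined and*

$$\|x_n-x^*\|\le2^{-V_n}\qquad(n\ge N_0),$$

*where $V_{n_0}=1$ and $V_{n_i+j}=V_{n_i}S_j$ for $0\le j\le n_{i+1}-n_i$.*

*Proof.* Choose $0<\gamma\le\min\{1,\varepsilon_0,R-t^*\}$ with $2C\gamma\le1$. Choose $N_0$ so that $\|x_{N_0}-x^*\|\le\gamma/2$ for all $F\in\mathcal F$. By (2), $V_{n+1}=\tau V_n$ in a full step, while

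$$V_{n+1}=\min\{\tau V_n,\ 2V_n+V_{n-1}+2pV_{\bar n}\}$$

in a reduced step. Lemma 4 now shows by induction that $x_n$ and $z_n$ lie within $\gamma2^{-V_n}$ of $x^*$. $\square$

### 3.1. A lower bound for all methods

We need two standard constructions. The first is Mazur's argument for basic sequences.

**LEMMA 5.** *Let $X$ be infinite-dimensional, let $Z\subset X$ be a finite-dimensional subspace, and let $\ell_0,\dots,\ell_{i-1}\in X^*$. There are $v\in X$ and $\ell\in X^*$ with*

$$\|v\|\le3,\quad\|\ell\|\le1,\quad\ell(v)=1,\quad\ell|_Z=0,\quad\ell_j(v)=0\ \ (j<i).$$

*Proof.* Choose finitely many functionals $g$ of norm one such that $\max_g|g(y)|\ge\|y\|/2$ on $Z$. Take $v$ of norm $3$ annihilated by these functionals and by the $\ell_j$. For $y\in Z$ we have $\|y\|\le2\|v-y\|$, and so $\|v-y\|\ge1$. The Hahn–Banach theorem gives $\ell$. $\square$

**LEMMA 6.** *Let $E\subset X$ have $N$ points, let $\ell\in X^*$ have norm at most one, and let $a\in\mathbf R$, $h>0$. There is a smooth function $\chi$ of $\ell(x)$, with values in $[0,1]$, such that*

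(i) *$\chi=1$ where $|\ell(x)-a|\le h$, and $\chi=0$ where $|\ell(x)-a|\ge2h$;*

(ii) *$\chi$ is identically $0$ or identically $1$ near each point of $E$;*

(iii) *$\|\chi^{(i)}\|\le C((N+1)/h)^i$ for $i\le3$, with an absolute constant $C$.*

*Proof.* Divide $(h,2h)$ into $N+1$ equal open intervals. One of them contains none of the numbers $|\ell(q)-a|$, $q\in E$. Let $\chi$ pass from $1$ to $0$ as $|\ell(x)-a|$ crosses the middle half of that interval. $\square$

For $\psi:X\to\mathbf R$, let $\|\psi\|_*$ be the largest of $\sup|\psi|$, $\sup\|\psi'\|$, $\sup\|\psi''\|$ and the $p$-Hölder constant of $\psi''$. If $0<h\le1$, then

$$\sup\|\psi^{(i)}\|\le Dh^{\tau-i}\quad(0\le i\le3)\qquad\text{implies}\qquad\|\psi\|_*\le2D. \tag{10}$$

Indeed, $\|\psi''(x)-\psi''(y)\|\le D\min\{2h^p,\ h^{p-1}\|x-y\|\}$.

**THEOREM 2.** *Let $X=Y$ be an infinite-dimensional real Banach space. There is $C>0$, depending only on $\beta,\eta,M,K$, such that for every method some $F\in\mathcal F$ satisfies*

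$$\|x_n-x^*\|\ge\exp\big(-C\varrho(J_n/n)^n\big)\qquad\text{for all }n\ge1.$$

*Here $x^*$ is the only zero of $F$. The number $J_n$ counts the full steps among the first $n$ steps on this $F$, with step $0$ always counted as full.*

*Proof.* Assume $x_0=0$, and put $\varepsilon=\frac12\min\{1,\eta,\beta M,\beta K\}$.

*Step 1: the form of the operator.* We construct

$$F(x)=\frac2\beta\Big(x-\sum_{i\ge0}\psi_i(x)v_i\Big),\qquad\|v_i\|\le3,\qquad3\sum_{i\ge0}\|\psi_i\|_*\le\varepsilon. \tag{11}$$

Such an operator belongs to $\mathcal F$, and it has exactly one zero by the contraction principle. The same holds for the operator $F_i$ obtained by ending the sum at index $i$.

We also construct functionals $\ell_i$ of norm at most one, biorthogonal to the $v_i$. Each $\psi_i$ will depend only on $\ell_0(x),\dots,\ell_{i-1}(x)$. The zero of $F$ is then

$$x^*=\sum_i\zeta_iv_i,\qquad\zeta_i=\psi_i\Big(\sum_{j<i}\zeta_jv_j\Big).$$

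Thus the number $\ell_i(x^*)=\psi_i(x^*)=\zeta_i$ is fixed as soon as $\psi_i$ is chosen. We call $|\psi_i(x^*)|$ the *value* of $\psi_i$.

Write $q_{2n}=x_n$ and $q_{2n+1}=z_n$. When the method announces $q_i$, we first choose $\psi_i$ to be *invisible*. This means that $\psi_i$, $\psi_i'$ and $\psi_i''$ vanish at the points where $F$, $F'$ and $F''$, respectively, have already been evaluated. We then choose $v_i$ and $\ell_i$ by Lemma 5, with

$$Z=\operatorname{span}\{q_0,\dots,q_i,\ v_0,\dots,v_{i-1}\}.$$

Until $q_{i+1}$ is announced, we answer from $F_i$. By invisibility, all answers agree with those of the final $F$. Since $\ell_{2n}(x_n)=0$,

$$\|x_n-x^*\|\ge|\zeta_{2n}|. \tag{12}$$

*Step 2: the induction hypothesis.* Let $\kappa>0$ be the absolute constant found in Step 5. Put

$$w_n=\frac{\varepsilon}{12}(n+2)^{-\kappa-2},\qquad t_0=\frac\varepsilon6,\qquad t_{n+1}=t_nw_n^{3/2^n}.$$

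The $t_n$ decrease to a limit $t_\infty>0$ that depends only on $\varepsilon$.

We build an admissible sequence $(s_n,\delta_n)$ with the following two properties.

(I) $|\zeta_{2n}|\ge t_n^{s_n}$.

(II) Some $\nu\in\operatorname{span}\{\ell_0,\dots,\ell_{2n}\}$ with $\|\nu\|\le1$ and $|\nu(x^*)|\ge t_n^{\delta_n}$ vanishes at all $z_j$, $j<n$. Moreover, either $s_n\ge2\delta_n$, or $\nu$ also vanishes at all $x_j$, $j<n$.

For $n=0$, take $\psi_0\equiv t_0$ and $\nu=\ell_0$. Now suppose that (I) and (II) hold up to $n$. Put

$$t=t_n,\qquad e=t^{s_n},\qquad d=t^{\delta_n}.$$

Then $e\le d$. Let $\lambda$ be the multiple of $\ell_{2n}$ with $\lambda(x^*)=e$, and rescale $\nu$ so that $\nu(x^*)=d$. Both have norm at most one. The functional $\lambda$ vanishes at $x_0,\dots,x_n$ and at $z_0,\dots,z_{n-1}$.

In a reduced step, also put $r=t^{s_{\bar n}}$, so that $e\le d\le r$. Let $\xi$ be the multiple of $\ell_{2\bar n}$ with $\xi(x^*)=r$. It has norm at most one, and it vanishes wherever $F''$ has been evaluated.

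Let $\chi[\ell,h]$ be the function of Lemma 6 with $a=\ell(x^*)$. The set $E$ consists of all points announced so far, and the cutoffs are chosen anew for each $\psi_i$. Put

$$\chi_e=\chi[\lambda,\tfrac e4],\qquad
\chi_d=\chi[\nu,\tfrac d{16}]\,\chi[\lambda,d],\qquad
\chi_r=\chi[\xi,\tfrac r4]\,\chi[\lambda,r]\,\chi[\nu,r].$$

All three equal $1$ at $x^*$ and are locally $0$ or $1$ near each point of $E$. They vanish near the hyperplanes $\lambda=0$, $\nu=0$ and $\xi=0$, respectively.

We shall take $\psi_{2n+1}=w_nf$ and $\psi_{2n+2}=w_ng$. Each $f$ or $g$ below is either affine near every point of $E$ or has the factor $\chi_r$. Its second derivative therefore vanishes wherever $F''$ has been evaluated. For invisibility we need only check that it vanishes at the $x_j$ and that its first derivative vanishes at the $z_j$.

*Step 3: the choice of $f$.* Take

$$f=d^{1+p}\lambda\chi_d\quad\text{in a full step},\qquad f=r^p\lambda\nu\chi_r\quad\text{in a reduced step}.$$

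Both functions vanish at $x_0,\dots,x_n$. Their derivatives vanish at $z_0,\dots,z_{n-1}$, where $\lambda=\nu=0$. Hence $f$ is invisible.

The functional $\mu=\ell_{2n+1}$ vanishes at all $x_j$ and $z_j$ with $j\le n$. It satisfies $\mu(x^*)=w_ned^{1+p}$ in a full step and $\mu(x^*)=w_nedr^p$ in a reduced step.

*Step 4: the choice of $g$.* The function $e^\tau\chi_e$ is always invisible. Indeed, it is constant near $z_n$ and vanishes near all earlier points. In a full step we take $g=e^\tau\chi_e$, use rule (F), and let $\mu$ be the new $\nu$.

In a reduced step there are two cases.

**Case A.** Some $\tilde\nu=c_1\lambda+c_2\nu$ with $|c_1|+|c_2|\le3$ satisfies $\tilde\nu(z_n)=0$ and $|\tilde\nu(x^*)|\ge e/4$.

Both $\mu$ and $\tilde\nu$ vanish at $z_0,\dots,z_n$, and $\mu$ vanishes at $x_0,\dots,x_n$. Hence

$$r^p\mu\tilde\nu\,\chi_r\,\chi[\mu,r]$$

is invisible. Its value is at least $\frac14w_ne^2dr^{2p}$. Let $g$ be this function or $e^\tau\chi_e$, whichever has the larger value. We use rule (A) and let $\tilde\nu/3$ be the new $\nu$. Note that $s_{n+1}\ge2\delta_{n+1}$.

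**Case B.** There is no such $\tilde\nu$.

Then $\nu(z_n)\ne0$, since otherwise $\nu$ would serve in Case A. The number $c=\lambda(z_n)/\nu(z_n)$ satisfies $|c|\le2$, since otherwise $\nu-\lambda/c$ would serve. So $\tilde\nu=\lambda-c\nu$ vanishes at $z_0,\dots,z_n$ and satisfies

$$|\tilde\nu(x^*)|=|e-cd|<e/4 .$$

Since $|\nu-d|\le d/8$ wherever $\chi_d\neq0$, it follows that

$$\tfrac58e\le c\,\nu(y)\le\tfrac32e\qquad\text{whenever }\chi_d(y)=1. \tag{13}$$

We now find an invisible $g$ of value at least $\frac14\min\{r^pe^2,\ d^\tau\}$.

Suppose first that $s_n\ge2\delta_n$, so that $e\le d^{1+p}$.

- If $\chi_d(z_n)=0$, take $g=d^{1+p}\lambda\chi_d$. It vanishes at every $x_j$ and near every $z_j$, $j\le n$. Its value is $ed^{1+p}\ge r^pe^2$.
- If $\chi_d(z_n)=1$, put $a=\lambda(z_n)=c\nu(z_n)$ and take
$$g=r^p(\lambda^2-2a\lambda\chi_d)\chi_r .$$
It vanishes at $x_0,\dots,x_n$. Near $z_j$, $j<n$, it is a multiple of $\lambda^2$, and near $z_n$ it is a multiple of $\lambda^2-2a\lambda$. So its derivative vanishes at all these points. By (13), its value is $r^pe(2a-e)\ge\frac14r^pe^2$.

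Otherwise, by (II), $\nu$ vanishes at $x_0,\dots,x_{n-1}$. So do $\tilde\nu$ and $\chi_d$.

- If $\chi_d(x_n)=0$, take $g=d^\tau\chi_d$. It is invisible and has value $d^\tau$.
- If $\chi_d(x_n)=1$, put $a=c\nu(x_n)=-\tilde\nu(x_n)$ and $b=\min\{r^p,\ d^\tau/e^2\}$, and take
$$g=b\,(\tilde\nu^2-a^2\chi_d)\chi_r .$$
It vanishes at $x_0,\dots,x_n$. Its derivative vanishes at $z_0,\dots,z_n$, because $\tilde\nu=0$ and the cutoffs are locally constant there. By (13), its value is at least $b(\frac{25}{64}-\frac1{16})e^2\ge\frac14be^2$.

Throughout Case B we use rule (B) and let $\mu$ be the new $\nu$.

*Step 5: the norms.* On the support of $\chi_d$ we have $|\lambda|\le3d$. On the support of $\chi_r$ we have $|\lambda|,|\nu|\le3r$ and $|\tilde\nu|\le9r$. On the support of $\chi[\mu,r]$ we have $|\mu|\le3r$.

The set $E$ has $O(n+1)$ points. By Lemma 6 and Leibniz's rule, each term of $f$ and $g$ therefore satisfies the hypothesis of (10), with $D$ bounded by a fixed polynomial in $n$. The scale is $h=e$ for $e^\tau\chi_e$, $h=d$ for the terms containing $\chi_d$, and $h=r$ for the others. In the two terms containing $a$, we use $a\le\frac32d^{1+p}$ and $ba^2\le\frac94d^\tau$, respectively.

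Thus $\|f\|_*,\|g\|_*\le(n+2)^\kappa$ for an absolute constant $\kappa$. The choice of $w_n$ and $t_0$ now gives the bound in (11).

*Step 6: conclusion.* In every case,

$$|\zeta_{2n+2}|\ge\tfrac14w_n^2\,t^{s_{n+1}}\ge w_n^3\,t^{s_{n+1}}.$$

Since $w_n\le1/12$, the new $\nu$ satisfies $|\nu(x^*)|\ge w_nt^{\delta_{n+1}}$. By (6), both exponents are at least $2^n$. Also $t_{n+1}^u\le w_n^3t^u$ for $u\ge2^n$. Hence (I) and (II) hold for $n+1$.

Finally, (12) and (I) give $\|x_n-x^*\|\ge t_\infty^{s_n}$. Lemma 3 proves the theorem with $C=2\log(1/t_\infty)$. $\square$

### 3.2. On the maximal $R$-order

The $R$-order of a sequence $\{x_n\}$ is

$$\liminf_{n\to\infty}\Big(\log^+\frac1{\|x_n-x^*\|}\Big)^{1/n}.$$

The $R$-order of a method is the infimum of this number over $F\in\mathcal F$. A method has *frequency at most $\theta$* if $\liminf J_n/n\le\theta$ for every $F\in\mathcal F$.

**THEOREM 3.** *Let $X=Y$ be an infinite-dimensional real Banach space, and let $0<\theta\le1$. The largest $R$-order of a method of frequency at most $\theta$ is $\varrho(\theta)$. For every $\alpha\in[0,1]$, it is attained by the method of Theorem 1 with $n_i=N_0+\lfloor i/\theta\rfloor$. In particular, the order $2+p$ is attainable if and only if $\theta\ge1/k(p)$.*

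*Proof.* Theorem 2 and Lemma 1(ii) show that the order is at most $\varrho(\theta)$.

For the stated schedule, $J_n/n\to\theta$. All gaps $n_{i+1}-n_i$ equal $j$ or $j+1$, where $j=\lfloor1/\theta\rfloor$. Since $\varphi$ is affine on $[j,j+1]$,

$$\log V_{n_i}=i\,\varphi\big(\lfloor i/\theta\rfloor/i\big)=i\,\varphi(1/\theta)+O(1).$$

Hence $\log V_n=n\log\varrho(\theta)+O(1)$, and Theorem 1 gives order at least $\varrho(\theta)$. The last assertion follows from Lemma 1(ii). $\square$

*Remark.* For $j\ge k$ the numbers $S_j+p$ obey the recurrence $y_{j+1}=2y_j+y_{j-1}$. Therefore $\varrho(\theta)\to\min\{2+p,\,1+\sqrt2\}$ as $\theta\to0$. With $H=0$ and only reduced steps, (3)–(4) is the King–Werner method. The proof of Lemma 4 then gives $\Delta=e^\tau+e^2d$, so that method already attains this limiting order. Thus second derivatives can raise the order only when $p>\sqrt2-1$.

So far $F''$ has been evaluated at the iterate, as in [11]. Removing this restriction can lengthen the critical period by at most two steps.

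**PROPOSITION 1.** *Let $X=Y$ be infinite-dimensional and $p>\sqrt2-1$. Allow a method to evaluate $F''$ at most once in each step, at any point, either before or after it chooses $z_n$ and receives $F'(z_n)$. Let $I_n$ be the number of these evaluations in the first $n$ steps. If the method has $R$-order at least $2+p$, then $\liminf I_n/n\ge1/(k+2)$ for some $F\in\mathcal F$.*

*Proof.* Declare step $0$ full. Whenever $F''$ is evaluated in step $n$, declare both $n$ and $n+1$ full, and add the evaluation point to all later sets $E$ and subspaces $Z$.

The construction of Theorem 2 still applies. The functions used in full steps are affine near every point of $E$, and in reduced steps $\xi$ vanishes wherever $F''$ has been evaluated. A step may be declared full only after $f$ has been chosen by the reduced rule. This does no harm, because $edr^p\ge ed^{1+p}$. We obtain $\|x_n-x^*\|\ge t_\infty^{T_n}$, with $T_n$ as in the proof of Lemma 3.

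If $F''$ is evaluated in step $n_i$, then $n_{i+1}=n_i+1$, so block $i$ has length two. At most $I_n+1$ other blocks begin before $n$. Hence at most $2I_n+k(I_n+1)$ of the ratios $T_{j+1}/T_j$, $j<n$, equal $\tau$. By Lemma 1, the others are at most $S_{k+1}/S_k<\tau$. So $\liminf T_n^{1/n}\ge\tau$ forces $\liminf I_n/n\ge1/(k+2)$. $\square$

## 4. Numerical examples

*Example 1.* For $p=1$, recurrence (2) gives

$$S_1,\dots,S_6=3,\ 9,\ 23,\ 57,\ 139,\ 337.$$

For $p=1/2$ it gives $2.5,\ 6.25,\ 15.625,\ 38.5,\ 93.625,\ 226.75$. The maximal orders in Theorem 3, rounded to three decimals, are as follows.

| $\theta$ | $1$ | $1/2$ | $1/3$ | $1/4$ | $1/5$ | $1/6$ | $\to0$ |
|---|---|---|---|---|---|---|---|
| $p=1$ | 3 | 3 | 2.844 | 2.748 | 2.683 | 2.638 | 2.414 |
| $p=1/2$ | 2.5 | 2.5 | 2.5 | 2.491 | 2.479 | 2.469 | 2.414 |

With a Lipschitz second derivative, cubic order thus survives the omission of half of the evaluations of $F''$, and of no larger proportion. For $p=1$ and $\theta=2/5$, an optimal schedule alternates gaps of two and three steps. Its order is $207^{1/5}\approx2.905$.

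*Example 2.* The integral equation of mixed type in [11, Example 1] leads, on $X=C[0,1]$, to the modulus

$$\omega(t)=\tfrac1{24}\big(\tfrac{15}4t^{1/2}+6t\big).$$

On a bounded interval, $\omega$ lies between two positive multiples of $t^{1/2}$. So for bounded $\Omega$, Theorems 1–3 apply with $p=1/2$ to the class obtained by replacing C4 with this modulus. The order $5/2$ is obtained in [11] with $F''$ in every step. The method of Theorem 1 attains it with $F''$ in every third step, and no method of lower frequency does. This lower bound concerns the class of operators, not the single integral equation.

## 5. Conclusions

We have found the exact worst-case relation between the $R$-order and the frequency of second derivatives under C1–C4 in infinite-dimensional real Banach spaces. It holds for deterministic methods that alternate evaluations of $F$ and $F'$ and evaluate $F''$ at selected iterates. Evenly spaced continuation steps, with the reduced steps (3)–(4) between them, are optimal for every $\alpha\in[0,1]$. Neither longer memory nor an adaptive schedule gives a higher order.

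For $p>\sqrt2-1$, the order $2+p$ of [11] needs exactly one second derivative in every $k(p)$ steps on average. If $F''$ may be evaluated anywhere, we have shown only that the critical period lies between $k(p)$ and $k(p)+2$. The lower bound does not cover randomized methods or spaces of fixed finite dimension.
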